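# Low-Dimensional Integer Programming with Violations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matoušek and Chan showed how to solve a low-dimensional linear program quickly when $k$ of its $n$ constraints may be violated. We ask what it costs to insist on an *integer* solution. In $d$ variables, the theory of LP-type problems suggests solving about $k^{2^d}$ ordinary integer programs. We show that $O(k^{d+\varepsilon})$ suffice, for any fixed $d\ge2$ and $\varepsilon>0$ and for bounded variables. On $L$-bit integer data, and up to factors polynomial in $L+\log n$, this gives deterministic running times of $n+k^{2+\varepsilon}$ in 2-d, $n+k^{3+\varepsilon}$ in 3-d, and $nk^{d-1+\varepsilon}$ in general.

The algorithms of Matoušek and Chan list all local minima with at most $k$ violations. Ours cannot afford to: we prove that over the integers the worst-case number of these minima is $k^{\Theta(d^2)}$. We also obtain a nearly tight version of Doignon's theorem with violations, for halfspaces.

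**Key words.** computational geometry, integer programming, outliers, Helly-type theorems

**AMS subject classifications.** 68U05, 68Q25, 90C10, 52A35

## 1 Introduction

**Motivation: outliers and discrete parameters.** Suppose that we want to separate red from blue points in the plane by the sign of $w_1x+w_2y+w_3$, making as few mistakes as possible. With real weights, this is a linear program (LP) in which some constraints may be violated. Often, however, the weights must be integers from a prescribed range, and rounding the best real weights can ruin the classifier.

Outliers and integrality are each well understood when the number of variables is constant: see Matoušek [20] and Chan [6] for the former, and Lenstra [19] and Clarkson [10] for the latter. In this paper we ask whether the two difficulties compound. *Are violations more expensive over $\mathbb Z^d$ than over $\mathbb R^d$?*

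**IP with violations: the problem and background.** Throughout, $d\ge2$ is a constant. *Integer programming (IP) with at most $k$ violations* is the following problem.

> We are given a family $H$ of $n$ closed halfspaces $a\cdot x\le a_0$ in $\mathbb R^d$, a linear function $f$, a box $\Gamma_0=[-M,M]^d$, and an integer $1\le k\le n$. The coefficients and $M$ are $L$-bit integers. Let $V(x)$ be the set of constraints violated by $x$, and put
> $$Z=\mathbb Z^d\cap\Gamma_0,\qquad I_k(H)=\{x: |V(x)|\le k\}.$$
> Minimize $f$ over $Z\cap I_k(H)$, or report that this set is empty.

Replacing $f$ by $(2M+1)^df+\sum_i(2M+1)^{i-1}x_i$, we assume that $f$ is injective on $Z$. A point $z\in Z$ is a *local minimum*, of *level* $|V(z)|$, if it is the best point of $Z$ satisfying $H\setminus V(z)$.

Over the reals, there are $O(k^d)$ local minima of level at most $k$. Matoušek [20] finds them with $O(k^{d+1})$ LP computations, or $O(k^d)$ if the original LP is feasible. Chan [6] finds them in near $n+k^2$ expected time in 2-d and near $n+k^{11/4}n^{1/4}$ in 3-d, by covering the $(\le k)$-level with $O(k)$ concave chains or surfaces.

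In these bounds $d$ plays two roles: it is the number of variables, and it is the number of constraints that determine an optimum. Over the integers the roles separate, because an optimum may need $2^d-1$ constraints [14]. This larger number governs Clarkson's algorithm [10] and the sample bounds of De Loera *et al.* [13] for chance-constrained integer programs. On the other hand, Bárány and Matoušek [5] proved that the *fractional* Helly number of $\mathbb Z^d$ is only $d+1$, so there is a precedent for the smaller number to prevail.

We have found no earlier study of the question, but two known approaches apply. One can construct all cells of $I_k(H)$, in the manner of Everett, Robert, and van Kreveld [15], and solve an IP in each. The cells have total complexity $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ [11]. Alternatively, one can use Matoušek's algorithm for LP-type problems, whose exponent is the size of a basis.

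| dimension | constructing $I_k(H)$ | LP-type approach [20] | new result |
|---|---|---|---|
| 2 | $nk$ | $n+k^4$ | $n+k^{2+\varepsilon}$ |
| 3 | $nk^2$ | $n+k^8$ | $n+k^{3+\varepsilon}$ |
| $d\ge4$ | $n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil}$ | $nk^{2^d}$ | $nk^{d-1+\varepsilon}$ |

Table 1: Time bounds for IP with at most $k$ violations, omitting factors polynomial in $L+\log n$. (The notation $\tilde O$ hides the same factors, and $\varepsilon>0$ is any constant.) The LP-type column ignores degeneracies, and improves by a factor of $k$ on feasible programs. Its last entry, like ours, uses no range searching.

**Main results.** In Section 2 we show that the exponent is governed by the number of variables: IP with at most $k$ violations reduces to $O(k^{d+\varepsilon})$ ordinary IPs. The size of a basis affects only the constant factor, which is admittedly very large. Section 3 derives the time bounds of Table 1.

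These exponents will be hard to lower, for a reason that Chan gave in the real case. Given $m$ hyperplanes $a\cdot x=a_0$ with $L$-bit coefficients, form the slabs $|a\cdot x-Ka_0|\le\|a\|_1$. By Cramer's rule, for suitable $O(L)$-bit numbers $K$ and $M$, any $d+1$ slabs share a point of $Z$ exactly when their hyperplanes meet. Taking $k=m-d-1$, we see that an $\tilde O(nk^{d-1-\varepsilon})$ algorithm would detect affine degeneracy in $\tilde O(m^{d-\varepsilon})$ time, polynomially faster than building the arrangement.

One might guess that the algorithm is fast because there are few local minima. Section 4 refutes this. The number of local minima of level at most $k$ can be
$$\Omega\big(k^{d(d-1)/2+2}\big),$$
even with $L=O(\log k)$. It is always $O((kL)^{d(d+1)/2})$, and always $O(k^{d(d+1)})$. The exponent for counting local minima is therefore quadratic in $d$, while the exponent for finding the best one is linear.

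**Applications.** By doubling and binary search, the smallest $k$ with $Z\cap I_k(H)\ne\emptyset$ can be found within the same $\tilde O$ bounds. For integer data we get, for example, the following.

- Given $n$ red and blue points in the plane, we can find a linear classifier with integer weights in $[-M,M]$ that minimizes the number $k$ of mistakes in $\tilde O(n+k^{3+\varepsilon})$ time.
- Given $n$ points in the plane and a vertical tolerance, we can find a line with integer slope and intercept in $[-M,M]$ that minimizes the number $k$ of points out of tolerance in $\tilde O(n+k^{2+\varepsilon})$ time.

The algorithm also has a combinatorial consequence, proved in the appendix.

- If every point of $\mathbb Z^d$ violates at least $k$ members of a finite family of closed halfspaces, then some $O(k^{d-1+\varepsilon})$ members have the same property, and $\Omega(k^{d-1})$ may be needed. The previous bound, valid for arbitrary convex sets, was $O(k^{2^d-1})$. It follows from work of Montejano and Oliveros [21] and Tuza [22]; see [1, Theorem 2.57].

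## 2 A reduction to $O(k^{d+\varepsilon})$ integer programs

For a polytope $\Gamma\subseteq\Gamma_0$ and $G\subseteq H$, let $\mathrm{opt}(\Gamma,G)$ be the best point of $Z\cap\Gamma$ satisfying $G$, or $\infty$ if there is none. Put $\delta=2^d$. A *basis* for $(\Gamma,G)$ is a set $B\subseteq G$ with $|B|\le\delta$ and $\mathrm{opt}(\Gamma,B)=\mathrm{opt}(\Gamma,G)$.

Doignon's theorem [14] says that if finitely many convex sets have no common integer point, then some $2^d$ or fewer of them have none. Applying it to $G$ together with $\{x\in\Gamma:f(x)<f(\mathrm{opt}(\Gamma,G))\}$, where $f(\infty)=\infty$, shows that a basis always exists. An *IP computation* returns the optimum and a basis.

Our algorithm is a depth-first search. A node at depth $t$ holds a polytope $\Gamma_t$, a set $W_t\subseteq H$ of constraints that have been given up, and some *lists* of undecided constraints. Its *budget* is $k_t=k-|W_t|$. The root holds $\Gamma_0$, the set $W_0=\emptyset$, and no lists.

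Let $b\ge3$ and $r\ge\delta^2$ be integer constants, to be chosen later, and put
$$T=b^\delta,\qquad \alpha=1-2/b,\qquad K_t=k\,r^{-\alpha(t-T)}.$$
A hyperplane *crosses* a relatively open simplex if it meets the simplex without containing it. A node at depth $t$ does the following.

1. If $k_t<0$ or $k_t>K_t$, return.

2. Call $z\in Z\cap\Gamma_t\cap I_k(H)$ *eligible* if $W_t\subseteq V(z)$. Either discover that no point is eligible and return, or find a *pivot* $q_t\in Z\cap\Gamma_t$ such that
$$|V(q_t)\setminus W_t|\le\delta k_t\quad\text{and}\quad f(q_t)\le f(z)\text{ for every eligible }z.$$
Create the list $U_t=V(q_t)\setminus W_t$. If $|U_t|\le k_t$, record $q_t$. If $k_t=0$, return.

3. Keep only the lists $U_s$ with $s>t-T$. Partition $\Gamma_0$ into relatively open simplices, each crossed by the bounding hyperplanes of at most a $1/r$ fraction of each list. For each simplex $\Delta$, visit a child with $\Gamma_{t+1}=\Gamma_t\cap\overline\Delta$. The child inherits $W_t$ and the lists, modified as follows. A listed constraint whose hyperplane crosses $\Delta$ stays. One that is violated throughout $\Delta$ moves to $W_{t+1}$. Any other contains $\overline\Delta$ and is dropped.

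The output is the best recorded point, or "empty" if there is none. Every recorded point has at most $|W_t|+k_t=k$ violations.

Write $U_s^t$ for the list $U_s$ as it stands at depth $t$, for $s\le t<s+T$. Induction on $t$ gives two invariants:
$$|U_s^t|\le\delta K_s\,r^{-(t-s)}\le\delta K_t, \tag{1}$$
$$\text{each }h\in V(q_s)\text{ belongs to }W_t\cup U_s^t\text{ or contains }\Gamma_t. \tag{2}$$

Steps 2 and 3 use standard tools, and we treat them first. The main point is that the pruning in step 1 is safe.

**Step 2: finding a pivot.** We use the folklore greedy removal of bases. Let $G_0=H\setminus W_t$. For $i=0,\dots,k_t$, compute a basis $B_i$ for $(\Gamma_t,G_i)$ and put $G_{i+1}=G_i\setminus B_i$. Let $q_t=\mathrm{opt}(\Gamma_t,G_{k_t})$.

An eligible point $z$ violates at most $k_t$ constraints of $G_0$, so it satisfies one of the $k_t+1$ disjoint sets $B_i$. Hence
$$f(z)\ge f(\mathrm{opt}(\Gamma_t,B_i))=f(\mathrm{opt}(\Gamma_t,G_i))\ge f(q_t).$$
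If $q_t=\infty$, no point is eligible. Otherwise $V(q_t)\setminus W_t$ lies in $B_0\cup\dots\cup B_{k_t-1}$, which has at most $\delta k_t$ members. The step uses $k_t+1$ IP computations.

**Step 3: cutting the lists.** This is Clarkson's construction [9]. From each list take a $(1/r)$-net [17] of size $O(r\log r)$, so that a simplex crossed by no hyperplane of the net is crossed by at most a $1/r$ fraction of the list. For constant $r$, such a net can be found deterministically in linear time [8].

Take the bottom-vertex triangulation, within $\Gamma_0$, of the arrangement of all the nets. Its relatively open simplices of all dimensions form the partition. There are $O((Tr\log r)^d)$ of them, and each is described by $O(L)$-bit numbers. If $r$ is large enough in terms of $b$ and $d$, a node has at most $r^{d+1/b}$ children.

**Step 1: why the budget must fall.** The lists shrink by a factor of $r$ at each level, but the budget need not, because later pivots may violate new constraints. The next lemma shows that a budget that falls too slowly has a consequence. In that case some $\delta+1$ pivots violate almost disjoint sets of constraints outside $W_t$, and this yields a point with few violations.

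**Lemma 2.1** *Suppose that a node at depth $t$ has $k_t>K_t$, and let $q_0,\dots,q_{t-1}$ be the pivots of its ancestors. Then some $y\in Z$ satisfies $|V(y)|<k$ and $f(y)\le\max_{s<t}f(q_s)$.*

**Proof:** Since $k_t\le k$, we have $t>T$. Consider the ancestors at depths
$$s_i=t-b^i\qquad(i=0,\dots,\delta).$$
For each of them except the latest, look at its list when the next one is reached:
$$E=\bigcup_{i=1}^{\delta}U_{s_i}^{s_{i-1}}.$$
These lists exist because $s_{i-1}-s_i<T$. By (1),
$$|U_{s_i}^{s_{i-1}}|\le\delta K_t\,r^{\alpha b^i}\,r^{-(b^i-b^{i-1})}=\delta K_t\,r^{-b^{i-1}}\le\delta K_t/r.$$
Therefore $|E|\le\delta^2K_t/r\le K_t<k_t$.

Let $G=H\setminus(W_t\cup E)$. We claim that each constraint of $G$ is violated by at most one of $q_{s_0},\dots,q_{s_\delta}$. Suppose that $h$ is violated by $q_{s_i}$ and $q_{s_j}$, with $j<i$. Since $q_{s_j}\in\Gamma_{s_j}\subseteq\Gamma_{s_{i-1}}$, the halfspace $h$ does not contain $\Gamma_{s_{i-1}}$. By (2), it belongs to $W_{s_{i-1}}\cup U_{s_i}^{s_{i-1}}$, and so $h\notin G$.

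A basis for $(\Gamma_0,G)$ has at most $\delta$ members, so one of the $\delta+1$ pivots satisfies all of it. Thus $y=\mathrm{opt}(\Gamma_0,G)$ exists and is at least as good as that pivot. Finally,
$$|V(y)|\le|W_t|+|E|<|W_t|+k_t=k.\qquad\square$$

The *path* of a point $z\in Z\cap I_k(H)$ starts at the root and always enters the child whose simplex $\Delta$ contains $z$. At every node of this path, $z$ is eligible, and in particular $k_t\ge0$. So the path can end in only two ways: with $k_t>K_t$, or with a pivot and $k_t=0$.

Let $z^*$ be the optimal point, and suppose that it is not the pivot of any node on its path. Then every pivot on the path is strictly better than $z^*$. If the path ends with $k_t>K_t$, Lemma 2.1 gives a better point of $Z\cap I_k(H)$. If it ends with $k_t=0$, then $V(q_t)\subseteq W_t$, and $q_t$ itself is such a point. Both are impossible.

Hence $z^*=q_t$ at some node of its path. There $|U_t|=|V(z^*)|-|W_t|\le k_t$, so $z^*$ is recorded. The algorithm is correct.

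**The size of the search.** Let $t^*$ be the first depth with $K_{t^*}<1$. No node is deeper than $t^*$, and $r^{t^*}=O(k^{1/\alpha})$. For $t\le t^*$ we have $K_t=\Omega(1)$, so a node at depth $t$ makes $O(K_t)$ IP computations. The total is an increasing geometric series:
$$\sum_{t\le t^*}r^{(d+1/b)t}\,O(K_t)=O\big(r^{(d+1/b)t^*}\big)=O\big(k^{(d+1/b)/\alpha}\big). \tag{3}$$
The exponent tends to $d$ as $b$ grows. Choosing first $b$ and then $r$ gives our main theorem.

**Theorem 2.2** *For fixed $d\ge2$ and $\varepsilon>0$, integer programming with at most $k$ violations can be solved with $O(k^{d+\varepsilon})$ IP computations. Each involves a subset of $H$ and $O(1+\log k)$ further inequalities with $O(L)$-bit coefficients.*

**Remarks.** No general position was assumed.

The only property of the integers that we used was the existence of small bases. The bound on the number of computations therefore also holds for mixed-integer programs over $\mathbb Z^p\times\mathbb R^{d-p}$. There one compares points lexicographically by $(f(x),x_1,\dots,x_d)$ and takes $\delta$ to be the mixed-integer Helly number $(d-p+1)2^p$ [4].

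## 3 Carrying out the IP computations

We use the oracle form of Lenstra's theorem [16, Section 6.7]. Consider a polytope in fixed dimension whose inequalities have $O(L)$-bit coefficients. Suppose that it is given by an oracle that either confirms that a query point is feasible or returns a violated inequality. Then one can find an integer point in it, or show that none exists, deterministically with $L^{O(1)}$ time and oracle calls. Binary search on $f$ gives $\mathrm{opt}(\Gamma_t,G)$ at the same cost.

To obtain a basis, let $G'$ consist of the $L^{O(1)}$ constraints of $G$ that the oracle returned. All of the oracle's answers are also valid for $G'$, so $\mathrm{opt}(\Gamma_t,G')=\mathrm{opt}(\Gamma_t,G)$. Delete constraints from $G'$ one at a time as long as the optimum is preserved. The result is inclusion-minimal, so it has at most $\delta$ members. The inequalities of $\Gamma_t$ can be tested directly, and it remains to test a query point against $G$.

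**Two and three dimensions.** Chan [7, Theorem 4.2] maintains $n$ points in $\mathbb R^3$ with $O(n\log n)$ preprocessing time and $O(\log^4n)$ amortized update time, so that an extreme point in any direction is found in $O(\log^2n)$ time. The structure is deterministic.

Group the constraints by the position and sign of the first nonzero entry of $a$, and scale this entry to $\pm1$. The remaining coefficients form a point in at most three dimensions. A violated constraint, if there is one, can thus be found with one extreme-point query per group.

We keep $H\setminus W_t$ in these structures, undoing changes when we backtrack. We also delete the bases of step 2 temporarily. By (1), a node at depth $t$ causes $O(K_t)$ updates, and step 3 handles $O(K_t)$ constraints. By (3), the total time is $\tilde O(n+k^{d+\varepsilon})$.

**Higher dimensions.** Give the root one extra list, equal to $H$. It is cut in step 3 like the others but is never discarded. This does not affect the proofs in Section 2. At depth $t$ the extra list has at most $n/r^t$ members, and every other constraint belongs to $W_t$ or contains $\Gamma_t$. So the oracle only needs to scan this list. Since $d\ge2$, the total time is
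$$\sum_{t\le t^*}r^{(d+1/b)t}\,\tilde O\big(K_t(n/r^t+1)\big)=\tilde O\big(nk^{(d-1+1/b)/\alpha}+k^{(d+1/b)/\alpha}\big).$$
Taking $b$ large and recalling that $k\le n$, we obtain the following bounds.

**Theorem 3.1** *For $n$ halfspaces, bounded variables, and $L$-bit integer data, integer programming with at most $k$ violations can be solved deterministically in $\tilde O(n+k^{d+\varepsilon})$ time for $d=2,3$, and in $\tilde O(nk^{d-1+\varepsilon})$ time for every fixed $d\ge2$.*

## 4 On the number of local minima

**An upper bound.** We combine Lenstra's slicing [19] with Clarkson's idea of branching on the constraints violated by a better point [10]. We also group slacks by powers of two, as is done when counting vertices of integer hulls [12].

A *lattice flat* is the affine hull of some integer points. In a lattice flat $F$ of dimension $j$, identify the integer points with $\mathbb Z^j$. The *lattice width* of a set is the infimum, over nonzero $c\in\mathbb Z^j$, of the length of the range of $c\cdot x$ on the set. The flatness theorem [18] says that a convex body without integer points has lattice width bounded in terms of $j$.

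**Lemma 4.1** *The local minima of level at most $k$ in a lattice flat $F$ of dimension $j\ge1$ can be covered by $O(\min\{(kL)^j,k^{2j}\})$ lattice flats of dimension $j-1$.*

**Proof:** For such a minimum $z$, take the inequalities of $H\setminus V(z)$, those of $\Gamma_0$, and $f(x)\le f(z)$. Add $1/2$ to each right-hand side, and let $P_z$ be the resulting polytope in $F$. It is $j$-dimensional, and $z$ is its only integer point. It therefore misses a coset of $2\mathbb Z^j$, so its lattice width is less than a constant $w$.

Let $\kappa$ be a large constant. We process a set $Y$ of minima recursively, starting with all of them. Sort $Y$ by increasing $f$. Let $Y'$ be the shortest prefix of lattice width greater than $j\kappa w$, or all of $Y$ if there is no such prefix. Apart from its last point, $Y'$ has bounded lattice width, so we can cover $Y'$ by $O(1)$ lattice flats of dimension $j-1$.

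If points remain, let $S$ be a simplex of maximum volume with vertices in $Y'$. A translate of $-jS$ contains $Y'$, so $S$ has lattice width greater than $\kappa w$. For each $z\in Y\setminus Y'$ we shall choose an inequality of $P_z$ that is violated by a vertex of $S$. The vertices of $S$ lie in $Z$ and are better than $z$, so this inequality comes from a constraint $h\in H\setminus V(z)$. There are at most $(j+1)k$ possibilities for $h$. We give $z$ a label that includes $h$, and recurse on each class of equally labeled points. Two rules give the two bounds.

*First rule.* By LP duality, some $2j$ or fewer inequalities of $P_z$ already imply that its lattice width is less than $w$. Fix these once for each $z$. A vertex of $S$ must violate one of them, and we use it as the label. All members of a class satisfy all of its earlier labels, so the successive labels of $z$ are distinct. The recursion has depth at most $2j$, and hence $O(k^{2j})$ nodes.

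*Second rule.* By John's ellipsoid theorem, we can fix affine coordinates on $F$, once for each $z$, in which $P_z$ contains the unit ball and lies in the concentric ball of radius $j$. The ball of radius $\kappa$ has lattice width less than $\kappa w$, so some vertex $q$ of $S$ has $\|q\|>\kappa$.

Choose an inequality through which the segment from the origin to $q$ leaves $P_z$. Write it as $\nu\cdot x\le\beta$ with $\|\nu\|=1$. Then $1\le\beta\le j$ and $\nu\cdot q/\|q\|\ge1/j$. If it comes from the constraint $h:a\cdot x\le a_0$, label $z$ by $h$ together with
$$\lfloor\log_2(a_0+\tfrac12-a\cdot z)\rfloor.$$
There are $O(kL)$ labels at each node.

Suppose that $z$ receives $j+1$ successive labels, with normals $\nu_0,\dots,\nu_j$ and vertices $q_0,\dots,q_j$. For $i<l$, the points $q_l$ and $z$ received the same label at stage $i$. Hence
$$0<\beta_i-\nu_i\cdot q_l<2(\beta_i-\nu_i\cdot z)\le4j,$$
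and so $|\nu_i\cdot q_l|\le4j$.

Consider the $(j+1)\times(j+1)$ matrix $(\nu_i\cdot q_l/\|q_l\|)$. All its entries have absolute value at most 1. The diagonal entries are at least $1/j$, and those above the diagonal have absolute value at most $4j/\kappa$. Its determinant is thus at least $j^{-(j+1)}-(j+1)!\,4j/\kappa$, which is positive for large $\kappa$. But its rank is at most $j$, a contradiction. The recursion has depth at most $j$, and hence $O((kL)^j)$ nodes. $\square$

Multiplying over $j=d,\dots,1$ gives the upper bounds $O((kL)^{d(d+1)/2})$ and $O(k^{d(d+1)})$.

**A lower bound: making copies.** We show how to place $m^{d-1}$ copies of an instance so that they hardly interfere with one another. The construction is in the spirit of deformed products [2], but it must also preserve the lattice.

Put $p=d-1$ and number the coordinates $0,\dots,p$. A point $z$ of a set $\Lambda$ is a *peak in $\Lambda$* for a family of constraints if it uniquely maximizes coordinate 0 among the points of $\Lambda$ that satisfy every constraint satisfied by $z$. Peaks in $\mathbb Z^d$ are local minima for $f=-x_0$, for any tie-breaking and any box containing them. Let $C$ be the cone defined by the $p$ *walls*
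$$u_1+\dots+u_{i-1}-u_i\le0\qquad(i=1,\dots,p).$$
In particular, $u_1,\dots,u_p\ge0$ on $C$.

**Lemma 4.2** *Let $\Lambda\subseteq\mathbb Z^d$ be invariant under translation by $N\mathbb Z^d$. Let $G$ consist of constraints $\sum_lc_lu_l\le c$ with integer data of absolute value at most $R$, and with $c_1,\dots,c_p>0$. Let $X\subseteq[0,N]^d$ be a set of peaks in $\Lambda\cap C$ for $G$, of level at most $k$.*

*Then for each $m\ge1$, some family of at most $m^p(|G|+p)$ constraints has $m^p|X|$ peaks in $\Lambda$ of level at most $k+pm$. Its coefficients and these peaks are integers polynomially bounded in $m$, $N$, and $R$.*

**Proof:** Let $A=9mN$, and let $D$ be a large multiple of $N$. For $\sigma\in\{1,\dots,m\}^p$, put $t_i=\sum_{l\le i}\sigma_lA^{d-l}$ and define coordinates
$$u_0^\sigma=x_0-t_p,\qquad u_i^\sigma=x_i+D^{d-i}(2t_ix_0-t_i^2)\quad(1\le i\le p).$$
The map $u^\sigma$ is an affine bijection of $\mathbb Z^d$ congruent to the identity modulo $N$, so it preserves $\Lambda$. Let $Q_\sigma=\{x:u^\sigma(x)\in[0,N]^d\}$.

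Take $x\in Q_\tau$, and suppose that $\sigma$ first differs from $\tau$ at position $i$. Write $t_l'$ for the sums belonging to $\tau$. For $l\ge1$,
$$u_l^\sigma(x)-u_l^\tau(x)=D^{d-l}\big((x_0-t_l')^2-(x_0-t_l)^2\big).$$
This vanishes for $l<i$. For $l=i$, we have
$$|x_0-t_i'|\le N+2mA^{d-i-1}\le A^{d-i}/3\quad\text{and}\quad|t_i-t_i'|\ge A^{d-i},$$
so the difference of squares is at most $-1$. Moreover, $x_0$ and all the $t_l$ and $t_l'$ lie in $[0,A^d]$. It follows that
$$u_i^\sigma(x)\le N-D^{d-i},\qquad|u_l^\sigma(x)|\le N+A^{2d}D^{d-i-1}\quad(0\le l\le p,\ l\ne i).$$
Choose $D$ just above $N+R+dR(N+A^{2d})$. Then the sets $Q_\sigma$ are disjoint, and the negative coordinate dominates:

$(*)$ Every inequality $\sum_lc_lu_l^\sigma\le c$ with integer data bounded by $R$ and with $c_i>0$ holds on $Q_\tau$.

Our family consists, for each $\sigma$, of the constraints of $G$ and the walls, written in the coordinates $u^\sigma$. The $i$-th wall depends only on $\sigma_1,\dots,\sigma_i$, and we include it once for each such prefix.

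By $(*)$, a point $x\in Q_\tau$ satisfies every copy of $G$ other than its own. It also satisfies the $i$-th wall of $\sigma$ whenever $\sigma$ differs from $\tau$ before position $i$. So it violates at most $m$ walls for each $i$.

If $u^\tau(x)\in X$, the level of $x$ is therefore at most $k+pm$. Such a point satisfies the walls of $\tau$. These walls and its own copy of $G$ make it a peak, because $u_0^\tau$ differs from $x_0$ by a constant. $\square$

**A lower bound: the plane.** Let $\Lambda=\{u\in\mathbb Z^2:u_0\equiv u_1\pmod{3m}\}$ and $N=3m^2$. Let $G$ consist of the constraints
$$u_1\le j\quad(0\le j<m),\qquad u_0+u_1\le3mi+2m\quad(0\le i<m).$$
A point of $\Lambda\cap C$ has the form $(3mi'+j',j')$ with $j'\ge0$. If it satisfies the two constraints indexed by $j$ and $i$, then $j'\le j$ and $i'\le i$. The point $(3mi+j,j)$ satisfies both, so it is a peak, of level at most $2m$.

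Lemma 4.2 turns these $m^2$ peaks into $m^3$ peaks of level at most $3m$, using $O(m^2)$ constraints. The coordinates $(x_0,(x_1-x_0)/(3m))$ identify $\Lambda$ with $\mathbb Z^2$.

**A lower bound: adding a dimension.** Let $d\ge3$, and suppose that a family $H'$ has a set $X'$ of peaks in $\mathbb Z^{d-1}$, with coordinates $u_0,\dots,u_{p-1}$. Translating one coordinate at a time, we may assume that $X'$ satisfies $u_0\ge0$ and the first $p-1$ walls. Choose an integer $N$ exceeding $2(u_0+\dots+u_{p-1})$ on $X'$, and put
$$\lambda(u)=u_1+\dots+u_p-(N-1),\qquad\Lambda=\{u\in\mathbb Z^d:\lambda(u)\equiv0\pmod N\}.$$
On $C$ we have $\lambda>-N$, so on $\Lambda\cap C$ we have $\lambda\ge0$.

Let $G$ consist of $\lambda\le0$ and, for each constraint $g\le0$ of $H'$, the constraint $g+K\lambda\le0$. Here $K$ is an integer exceeding the absolute value of every coefficient of $H'$, so that $u_1,\dots,u_p$ have positive coefficients throughout $G$.

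Within $\Lambda\cap C$, the first constraint forces $\lambda=0$, and on this hyperplane the others are just $H'$. Lifting $X'$ to $\lambda=0$ gives points of $\Lambda\cap C\cap[0,N]^d$, by the choice of $N$. They are peaks for $G$, with unchanged levels. Apply Lemma 4.2, and identify $\Lambda$ with $\mathbb Z^d$ by the coordinates $(x_0,\dots,x_{p-1},\lambda(x)/N)$.

This step multiplies the number of peaks by $m^{d-1}$ and the number of constraints by $O(m^{d-1})$. It adds at most $(d-1)m$ to the level. By induction we get $m^{\binom d2+2}$ peaks of level at most $(\binom d2+2)m$, with all numbers polynomial in $m$. We collect the bounds in one statement.

**Theorem 4.3** *For fixed $d\ge2$, an integer program has $O(\min\{(kL)^{d(d+1)/2},k^{d(d+1)}\})$ local minima of level at most $k$. There are programs with $L=O(\log k)$ and $O(k^{d(d-1)/2+1})$ constraints that have $\Omega(k^{d(d-1)/2+2})$ of them.*

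**Remark.** The Clarkson–Shor argument [11] gives the upper bound $O(k^{2^d-1})$, so the worst case in the plane is $\Theta(k^3)$. On our 2-d and 3-d examples, the algorithm of Theorem 3.1 takes polynomially less time than it would take to write down the local minima.

## 5 Conclusions

In fixed dimension, the exponent of $k$ in the cost of allowing $k$ violations is governed by the number of variables, even when an optimum is determined by exponentially many constraints. It would be interesting to replace the factor $k^\varepsilon$ by a power of $\log k$, or to find an algorithm with a practical constant factor.

For polynomially bounded data, we have placed the exponent of the number of local minima between $d(d-1)/2+2$ and $d(d+1)/2$. Its exact value is open for $d\ge3$. We also do not know whether the bound in the appendix extends to arbitrary convex sets, for which cuttings are not available.

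## Appendix: Doignon's theorem with violations

Let $H$ be a finite family of closed halfspaces, with arbitrary real coefficients, such that every point of $\mathbb Z^d$ violates at least $k\ge1$ of them. Assume that $H$ is inclusion-minimal with this property. We bound $|H|$.

By minimality, each $h\in H$ is violated by an integer point with exactly $k$ violations. Let $P$ be the convex hull of one such point for each $h$. Then every constraint is violated by a vertex of $P$. Choose a box $\Gamma_0$ with $P$ in its interior. Enlarge and perturb the halfspaces slightly so that their hyperplanes are rational, are in general position, and avoid $Z$. This can be done without changing $V(z)$ for any $z\in Z$.

Run the algorithm of Section 2 with any objective, and follow the path of a vertex $z$ of $P$. No point of $Z$ has fewer than $k$ violations, so by Lemma 2.1 the path cannot end with $k_t>K_t$. It ends with $k_t=0$, that is, with $W_t=V(z)$. Every constraint of $H$ therefore appears in a list created on the path of some vertex of $P$.

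By the zone theorem of Aronov, Pellegrini, and Sharir [3], in an arrangement of $m$ hyperplanes the cells that meet the boundary of a convex set have total complexity $O(m^{d-1}\log m)$. Their bottom-vertex triangulations have the same order of size. In step 3 we have $m=O(Tr\log r)$. For large $r$, at most $r^{d-1+1/b}$ children of any node can thus lie on the paths in question. Hence
$$|H|\le\sum_{t\le t^*}r^{(d-1+1/b)t}\,\delta K_t=O\big(k^{(d-1+1/b)/\alpha}\big).$$

For a lower bound, let $N>dm^2$ and $a_j=Nj+j^2$. Take the constraints $x_i\le a_j$ and $x_i\ge a_j$ for $1\le i\le d$ and $0\le j\le m$. Every point violates at least $dm$ of them, with equality only at the grid points $(a_{j_1},\dots,a_{j_d})$. Choose $s$ so that the set $X$ of grid points with $\sum_ij_i=s$ has size $\Omega(m^{d-1})$. Add the two constraints $Ns\le\sum_ix_i\le Ns+dm^2$. The grid points satisfying both are exactly those of $X$.

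Let $\psi$ be the inverse of $t\mapsto Nt+t^2$ on $[0,\infty)$. The strictly concave function $\sum_i\psi(x_i)$ is constant on $X$, so every point of $X$ is a vertex of its convex hull. For each point of $X$, add a halfspace that excludes it and contains the rest of $X$.

Now every point violates at least $k=dm+1$ constraints, and none of the last $|X|$ constraints can be omitted. Intermediate values of $k$ are reached by adding copies of the pair $x_1\le-1$, $x_1\ge0$.

**Theorem A.1** *Fix $d\ge2$ and $\varepsilon>0$. If every point of $\mathbb Z^d$ violates at least $k$ members of a finite family of closed halfspaces, then the same is true of a subfamily of size $O(k^{d-1+\varepsilon})$. For some families, every such subfamily has size $\Omega(k^{d-1})$.*
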